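# Boosting Variational Inference With Locally Adaptive Sampling: How Many Posterior Evaluations the Weights Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting Variational Inference tunes the weights of a mixture with Monte-Carlo estimates of the KL-divergence. We determine, up to logarithmic factors, how many posterior evaluations are needed to find near-optimal weights for $n$ given components. If each component's one-sample ELBO estimate has variance at most $\sigma^2$, then $\tilde O(n(1+\sigma^2)/\varepsilon)$ evaluations give additive error $\varepsilon$. If the log-ratios of the components to the posterior have an exponential moment at scale $B$, then $\tilde O(nB/\eta)$ evaluations give $1+\eta$ times the optimal KL-divergence plus $\varepsilon$, and $\varepsilon$ enters only through logarithms. The algorithm runs in polynomial time and assumes no curvature bound, smoothness or log-concavity. For $\sigma,B\gtrsim\log n$ and small $\varepsilon\le\eta$, both counts are optimal in the worst case up to logarithms. In that regime, any method that evaluates the posterior only at draws from mixtures of the components needs $\Omega(n\sigma^2/\varepsilon^2)$ and $\Omega(nB/\varepsilon)$ evaluations respectively. For Gaussians with bounded parameters in fixed dimension, and posteriors with a Gaussian lower bound, the relative-error guarantee also covers the search for components.

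## 1 Introduction

In Bayesian inference the posterior density $p$ is usually available only through an unnormalized version $\tilde p$, and each evaluation of $\tilde p$ costs a pass over the data or a run of a simulator. Variational Inference (VI) replaces $p$ by a nearby member of a tractable family $\mathcal Q$. Boosting VI works with the set $K=\operatorname{conv}(\mathcal Q)$ of finite mixtures and aims at

$$F^*=\inf_{q\in K}\Big\{F(q)\overset{\rm def}=\int q\log\frac qp\Big\}.\tag{1}$$

Dresdner et al. [2021] showed that the mixture weights matter in practice, and proposed tuning them with backtracking and corrective steps. Their convergence theorem asks for Monte-Carlo error of order $t^{-2}$ at iteration $t$. For plain averages with constant variance, this means order $t^4$ samples in that iteration, although 100 samples sufficed in their experiments. They leave the required number of samples as an open problem.

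We answer the question behind this gap: how many evaluations of $\tilde p$ does any method need to find near-optimal weights? The answer depends on where the evaluations are placed. Drawing them from the components or the current mixture is provably suboptimal. A nearly optimal placement is given by the *local curvature* of the KL-divergence, which can be computed without access to the posterior.

Our **main contributions** are the following.

1. For $n$ given components, we give a polynomial-time algorithm that needs $\tilde O(n(1+\sigma^2)/\varepsilon)$ evaluations when the ELBO variances are at most $\sigma^2$. Under an exponential moment at scale $B$, it reaches relative error $\eta$, plus $\varepsilon$, with $\tilde O(B/\eta)$ evaluations per component.
2. The method extends to infinite families of low approximate rank. For Gaussians with bounded parameters in fixed dimension and posteriors with a Gaussian lower bound, $\operatorname{polylog}(1/\varepsilon)$ evaluations give $F\le2F^*+\varepsilon$ over the whole convex hull.
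3. We prove lower bounds that match up to logarithms. One holds for every linearly independent finite family on $\mathbb R^d$, at small enough error. We also show that sampling from mixtures is, in the worst case, quadratically worse in $1/\varepsilon$ for additive error and exponentially worse for relative error.

## 2 Related work

| | finite variance, $F\le F^*+\varepsilon$ | exponential moment, $F\le(1+\eta)F^*+\varepsilon$ |
|---|---|---|
| any method sampling from mixtures (Thm. 3) | $\Omega(n\sigma^2/\varepsilon^2)$ | $\Omega(nB/\varepsilon)$ |
| any method (Thm. 3) | $\Omega(n\sigma^2/\varepsilon)$ | $\Omega(nB/\eta)$ |
| ***this work*** (Cors. 1, 2) | $\tilde O(n\sigma^2/\varepsilon)$ | $\tilde O(nB/\eta)$ |

*Table 1: Worst-case posterior evaluations for $n$ components, with $\sigma,B\ge5\log(2n)$ and $\varepsilon\le\eta\le1/256$.*

Boosting VI goes back to Guo et al. [2016] and Miller et al. [2017]. The rates of Locatello et al. [2018a; 2018b], and of Campbell and Li [2019] for the Hellinger distance, count iterations. Daudel and Douc [2021] prove rates for exact mirror-type weight updates under a bounded gradient and leave their stochastic versions to future work. General stochastic approximation [Nemirovski et al., 2009] gives order $\varepsilon^{-2}$ samples, or $\varepsilon^{-1}$ with a constant that depends on the conditioning of the weights. Our bounds have no such dependence. For location-scale families and strongly log-concave smooth targets, Kim et al. [2024] exploit the fact that gradient noise can vanish as $q$ approaches $p$. Corollary 2 uses the same effect.

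Leverage sampling is well understood for least squares [Cohen and Migliorati, 2017; Chen and Price, 2019]. Gruhlke et al. [2024] apply it to losses that are smooth on a fixed Hilbert space, which the KL-divergence is not.

Technically, we build on the change-of-density and chaining arguments of Bourgain et al. [1989], the contractive iteration of Cohen and Peng [2015], and especially the multiscale weights of Jambulapati et al. [2024]. Lemmas 2 and 3 below are versions of their weight and covering estimates for a Huber-type loss. They also combine sampling with iterative refinement. Their task is to sparsify a known sum, whereas our sum is multiplied by an unknown function of which we control only second moments. Lemma 4, our main estimate, shows that one sampling distribution works for each such multiplier.

## 3 Boosting Variational Inference

A boosting algorithm alternates between finding a component and updating the weights. Line-search is problem (1) with $\mathcal Q=\{q_t,s_t\}$, the current mixture and the new component. A fully corrective step is problem (1) with $\mathcal Q=\{s_1,\dots,s_n\}$. We count evaluations of $\tilde p$. Members of $\mathcal Q$ can be sampled and evaluated directly.

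**Rank of a family:** We say that $\mathcal Q$ has *rank $n$ at tolerance $\xi\le1$* if there are a linear space $X$ of integrable functions with $\dim X\le n$ and a function $r\ge0$ with $\int r\le\xi$ such that every $s\in\mathcal Q$ satisfies $|s-s^\circ|\le r$ pointwise for some $s^\circ\in X$. Every $q\in K$ then has such a $q^\circ$. A family of $n$ densities has rank $n$ with $r=0$.

We fix a probability density $\pi$ with

$$q+r\le4n\pi\qquad\text{for all }q\in K.\tag{2}$$

For $n$ densities, take their uniform mixture. In general, take $\pi\propto\sum_i|f_i|+r$, where $(f_i)$ is an Auerbach basis of $X\subset L^1$. This satisfies (2) because $\|f_i\|_1=1$ and $|q^\circ|\le\|q^\circ\|_1\sum_i|f_i|\le2\sum_i|f_i|$.

## 4 Locally Adaptive Sampling

**Notation:** Write $e(q)=F(q)-F^*$ and $v(q)=\operatorname{Var}_q\log(q/p)$. The latter is the variance of the one-sample estimate of the evidence lower bound (ELBO). Let $\psi(x,y)=x\log(x/y)-x+y$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $1/\varepsilon$.

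**Assumption:** For some $\kappa\ge1$ and $0\le\sigma\le\kappa$, the objective $F$ is finite on $K$, the initial mixture satisfies $e(q_0)\le\kappa$, and

$$v(q)\le\sigma^2+\kappa\,e(q)\qquad\text{for all }q\in K.\tag{3}$$

Section 5 verifies this under conditions on the individual components.

For a positive reference function $w$ and a constant $c$, we have on $K$

$$F(q)=\int\psi(q,w)+\int q\,g_0+\text{const},\qquad g_0=\log(w/\tilde p)-c.\tag{4}$$

The posterior appears only in the linear term. In particular, the Hessian of $F$ at $u$ is the known quadratic form $\|f\|_u^2=\int f^2/u$. Define

$$k_u(z)=\sup\{f(z)^2:\ f\in X,\ \|f\|_u\le1\}.$$

The *leverage density* $k_u/u$ integrates to $\dim X$. For example, suppose $u$ is a mixture of two distinct densities $q,s$ with positive weights. Half of the leverage is then distributed as $u$ and half in proportion to $(s-q)^2/u$. The second half lies where the components differ, however rarely they visit that region.

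The Hessian at $w$ alone is not enough, because nearby mixtures may exceed $w$ by large factors on small sets. For each scale $t$ we therefore inflate $w$ to $w+b_t$, where $b_t/t$ is approximately the leverage density at the inflated point. We sample from all scales together.

With absolute constants $C_0,\dots,C_3$, set

$$\begin{gathered}\Lambda=C_0\log\frac{2n\kappa}\varepsilon,\qquad L=C_1\kappa\Lambda^2,\qquad \xi=\frac{\varepsilon}{C_2L\Lambda^2},\\ N=\lceil C_3nL\Lambda^7\rceil,\qquad M=\lceil16n^3/\xi^2\rceil.\end{gathered}\tag{5}$$

Let $\mathcal T$ be the set of integer powers of two in $[\varepsilon/N,\,42\kappa]$.

> **Algorithm 1: Mixture fitting with locally adaptive sampling**
>
> **Input:** $q_0,\kappa,\varepsilon$. For $j=0,\dots,\lceil\log_2(\kappa/\varepsilon)\rceil-1$:
>
> 1. Set $w=q_j+\xi\pi$. Draw $z_0\sim q_j$ and set $c=\log(q_j/\tilde p)(z_0)$.
> 2. Draw an independent pool $y_1,\dots,y_M\sim\pi$, without evaluating $\tilde p$. Set $\nu=\frac1M\sum_i\delta_{y_i}/\pi(y_i)$.
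> 3. For $t\in\mathcal T$, set $b_t=\mathrm{INFLATE}(w,t)$. Let $\rho\propto\pi+\sum_tb_t/t$, with $\int\rho\,d\nu=1$.
> 4. Draw $z_1,\dots,z_N$ independently from $\rho\,d\nu$. At these points evaluate $g$, the function $g_0$ clipped to $[-L,L]$.
> 5. Let $q_{j+1}$ minimize over $K$, to within $\varepsilon/8$,
> $$\hat F(q)=\int\psi(q,w)\,d\nu+\frac1N\sum_{i=1}^N\frac{q(z_i)g(z_i)}{\rho(z_i)}.$$
>
> **Return** the last iterate $\hat q$.

> **Algorithm 2: $\mathrm{INFLATE}(w,t)$**
>
> All functions are restricted to the pool, and $k_u$ is computed with the measure $\nu$. Starting at $u=w$, repeat
> $$u\leftarrow w/2+\sqrt{w^2/4+t\,k_u}$$
> until an update changes no entry by more than a factor of two. **Return** $u-w$.

Step 5 is a convex problem that needs no further access to $\tilde p$. Any line-searches, away-steps or component searches used to solve it are free of posterior evaluations.

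## 5 Convergence Analysis

Running times count real arithmetic, elementary functions, and drawing or evaluating a component at unit cost. All proofs are in Appendix A.

**Theorem 1.** *Let $0<\varepsilon\le1$, let $\mathcal Q$ have rank $n$ at the tolerance $\xi$ in (5), and suppose the Assumption holds. Algorithm 1 makes $O(n\kappa\log^{10}(2n\kappa/\varepsilon))$ evaluations of $\tilde p$. With probability at least $19/20$,*

$$F(\hat q)-F^*\le\max\{\varepsilon,\ \sigma^2/\kappa\}.$$

*If $\mathcal Q$ consists of $n$ densities, the running time is polynomial in $n$, $\kappa$ and $1/\varepsilon$.*

The algorithm does not need to know $\sigma$, and the underlying space can be any $\sigma$-finite measure space.

**Corollary 1 (finite variance).** *Let $\mathcal Q=\{s_1,\dots,s_n\}$ with $F(s_i)<\infty$ and $v(s_i)\le\sigma^2$ for a known $\sigma$. For $0<\varepsilon\le1$, polynomial time and $\tilde O(n(1+\sigma^2)/\varepsilon)$ evaluations give $F(\hat q)\le F^*+\varepsilon$ with probability at least $9/10$.*

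**Corollary 2 (relative error).** *Let $\mathcal Q$ consist of $n$ densities, and suppose that for a known $B\ge1$,*

$$\log\int s\,(s/p)^{1/B}\le1\qquad\text{for all }s\in\mathcal Q.\tag{6}$$

*For $\eta,\varepsilon\in(0,1]$, polynomial time and $\tilde O(nB/\eta)$ evaluations give $F(\hat q)\le(1+\eta)F^*+\varepsilon$ with probability at least $9/10$.*

Condition (6) holds if $s\le e^Bp$. By Jensen's inequality, it also holds if $B\ge\log(1+\chi^2(s\|p))$. So $B$ need only be logarithmic in the curvature of $F$ at $p$ in the directions $s-p$.

**Corollary 3 (the whole convex hull).** *Fix $d$ and $A\ge1$. Let $\mathcal Q$ consist of all Gaussians on $\mathbb R^d$ with mean of norm at most $A$ and covariance between $A^{-1}I$ and $AI$. Let $p$ be any density with $p(z)\ge\exp(-A(1+|z|^2))$. For $\eta,\varepsilon\in(0,1]$,*

$$O_{d,A}\Big(\eta^{-1}\log^{d+11}\frac2{\eta\varepsilon}\Big)$$

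*evaluations give $\hat q\in K$ with $F(\hat q)\le(1+\eta)F^*+\varepsilon$, with probability at least $9/10$.*

### 5.1 Discussion

Mixtures with excess at most $a$ lie within Hellinger distance $O(\sqrt a)$ of each other. Under each of them the residual $g_0$ has second moment $\tilde O(\kappa a)$, provided $\sigma^2/\kappa\le a\le\kappa$. Lemma 4 bounds the uniform estimation error by the product of the two scales,

$$\tilde O\big(\sqrt a\cdot\sqrt{\kappa a}\cdot\sqrt{n/N}\big).$$

This is a small fraction of $a$ once $N$ exceeds $n\kappa$ by a polylogarithmic factor. The same number of samples therefore halves the error in every round, until the floor in Theorem 1 is reached.

Suppose a boosting run has produced $T$ components. Under finite variance, Corollary 1 finds weights within $1/T$ of the best using $\tilde O((1+\sigma^2)T^2)$ evaluations. Under (6), Corollary 2 uses $\tilde O(B)$ evaluations per component and loses only a factor of two, plus $\varepsilon$. Both compete with all weights on those components, including those chosen by exact line-search, backtracking or away-steps.

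**Limitations:** We have not optimized the logarithmic factors, and we report no experiments. The savings concern posterior evaluations, since the pool still has size polynomial in $1/\varepsilon$. Corollaries 1 and 2 do not count the cost of finding the components. Corollary 3 does count those evaluations, but its bound is exponential in $d$ and it makes no claim about running time.

## 6 Lower bounds

Algorithms in this section may be randomized and adaptive, know $\mathcal Q$, and have unlimited computation. They must return an element of $K$.

### 6.1 Every family

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every family $\mathcal Q$ of $n\ge2$ linearly independent densities on $\mathbb R^d$ there is $\varepsilon_{\mathcal Q}>0$ such that the following holds whenever $\kappa\ge C\log n$ and $0<\sigma^2/\kappa\le\varepsilon_{\mathcal Q}$. For every algorithm making at most $cn\kappa$ evaluations, some posterior satisfies the Assumption, with $q_0$ the uniform mixture, and has*

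$$\Pr\big[e(\hat q)\ge\sigma^2/(160\kappa)\big]\ge1/5.$$

For fixed $\sigma>0$ and large $\kappa$, Theorem 1 is thus sharp up to logarithms for each such family.

### 6.2 Sampling from the mixture

Call an algorithm *passive* if every evaluation point is a fresh draw from some mixture in $K$. That mixture may depend on the past, and old evaluations may be reused in any way. The step-size and corrective routines of Dresdner et al. [2021], applied to given components, are passive.

**Theorem 3.** *Let $n\ge2$ be even, $\sigma,B\ge5\log(2n)$, and $0<\varepsilon\le\eta\le1/256$. Consider the worst case over families of $n$ densities on $\mathbb R$ and over posteriors.*

1. *The guarantee of Corollary 1 requires $\Omega(n\sigma^2/\varepsilon)$ evaluations. Passive algorithms require $\Omega(n\sigma^2/\varepsilon^2)$.*
2. *The guarantee of Corollary 2 requires $\Omega(nB/\eta)$ evaluations. Passive algorithms require $\Omega(nB/\varepsilon)$.*

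The case $n=2$ is line-search. Control variates and better backtracking rules cannot close these gaps while the evaluation points are drawn from mixtures.

## 7 Conclusion

Under finite ELBO variance, fitting the weights of $n$ components to accuracy $\varepsilon$ costs $\tilde O(n(1+\sigma^2)/\varepsilon)$ posterior evaluations. Under an exponential moment, constant relative error costs $\tilde O(B)$ evaluations per component. Reaching these counts in the worst case requires leaving the mixture as the sampling distribution, and local curvature tells us where to sample instead. It remains open to remove the logarithmic factors and to find comparable bounds for component search in high dimension.

## A Proofs

### A.1 Definitions

Unless stated otherwise, $C$ is an absolute constant that may change between occurrences and does not depend on $C_0,\dots,C_3$. We write $\mathrm{Hel}^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. In the upper bounds we work on $\{\pi>0\}$ and treat the pool as an indexed set of $M$ points. For infinite families, suprema and choices are taken to be measurable.

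### A.2 Known facts

Facts 1–3 are standard; see Ledoux and Talagrand [1991]. Fact 4 is Assouad's lemma combined with Pinsker's inequality; see Tsybakov [2009].

**Fact 1 (Sudakov and dual Sudakov).** Let $G$ be a standard Gaussian vector in a Euclidean space. A set $S$ can be covered by $\exp(C(\mathbb E\sup_{x\in S}\langle G,x\rangle/\delta)^2)$ Euclidean balls of radius $\delta$. For any norm $\|\cdot\|_\star$, the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|G\|_\star/\delta)^2)$ balls of $\|\cdot\|_\star$-radius $\delta$.

**Fact 2 (maximal inequalities).** Given $S$ functions $Y$ and $N$ independent identically distributed samples, let $W$ be the largest absolute difference between a sample mean and its expectation.

- (a) If $|Y|\le U$ for a common function $U$, then $\mathbb EW\le C\sqrt{\mathbb EU^2\log(2S)/N}$. This follows by symmetrizing and conditioning on the sample.
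- (b) If $|Y|\le\beta$ and $\mathbb EY^2\le\tau^2$, then $\mathbb EW\le C\big(\tau\sqrt{\log(2S)/N}+\beta\log(2S)/N\big)$. This follows from Bernstein's inequality.

**Fact 3 (symmetrization and contraction).** The expected uniform deviation of sample means is at most twice the absolute Rademacher average. Composing each coordinate with an $\ell$-Lipschitz map vanishing at zero multiplies that average by at most $2\ell$.

**Fact 4.** Let $\omega$ be uniform on $\{\pm1\}^m$, let $\omega^j$ be $\omega$ with coordinate $j$ flipped, and let $P_\omega$ be the law of the observations. If $\mathrm{KL}(P_\omega\|P_{\omega^j})$ averages at most $1/50$ over $\omega$ and $j$, then every estimator errs on an expected fraction at least $9/20$ of the coordinates. It therefore errs on at least $m/4$ coordinates with probability at least $4/15$.

**Fact 5.** For $\lambda\ge0$ and $0\le x\le e^\lambda y$,

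$$(\sqrt x-\sqrt y)^2\le\psi(x,y)\le C(1+\lambda)(\sqrt x-\sqrt y)^2,\qquad x\log^2\frac xy\le C(1+\lambda)\psi(x,y).$$

The first inequality is $\log u\ge1-1/u$ at $u=\sqrt{x/y}$. The others follow from homogeneity and the behavior of both sides as $x/y\to0,1,\infty$.

### A.3 Consequences of low rank

**Lemma 1.** *Suppose $\phi(\cdot,z)$ is $\ell$-Lipschitz on $[0,4n\pi(z)]$ and $|\phi(0,z)|\le Cn\ell\pi(z)$. For the pool in Algorithm 1,*

$$\mathbb E\sup_{q\in K}\Big|\int\phi(q(z),z)\,d\nu-\int\phi(q(z),z)\,dz\Big|\le C\ell\xi.$$

*Proof.* Extend $\phi(\cdot,z)$ to $\mathbb R$ by constants. Replacing $q$ by $q^\circ$ costs at most $\ell(\int r\,d\nu+\int r)$, which has mean at most $2\ell\xi$. The term $\phi(0,z)$ contributes at most $Cn\ell/\sqrt M$.

Apply Fact 3 to the maps $x\mapsto[\phi(x\pi(z),z)-\phi(0,z)]/\pi(z)$. By (2), the functions $q^\circ/\pi$ lie in a ball of radius $4n$ in a subspace of $L^2(\pi)$ of dimension at most $n$. Expanding in an orthonormal basis bounds their Rademacher average by $4n\sqrt{n/M}\le\xi$. ∎

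### A.4 The sampling distribution

In this subsection, functions live on a set of $M\ge2$ points, and integrals are against a measure $\nu$ with positive masses. We fix $w>0$ and a space $X$ of dimension at most $n$, and put $\theta=\sqrt{\log(2M)}$.

If $(f_i)$ is an orthonormal basis of $X$ for $\langle f,f'\rangle_u=\int ff'/u$, then $k_u=\sum_if_i^2$. Hence $\int k_u/u\le n$.

**Lemma 2.** *Algorithm 2 stops after $O(1+\log\log(3+t/\min_zw(z)\nu(z)))$ updates. Its output $b\ge0$ satisfies*

$$\int b\le2nt,\qquad t\,k_{w+b}\le2b(w+b).\tag{7}$$

*Proof.* Let $S$ be the update map. The function $k_u$ is increasing and homogeneous of degree one in $u$. So $u\le\lambda u'$ with $\lambda\ge1$ implies $S(u)\le\sqrt\lambda\,S(u')$. Thus $S$ contracts the distance $\max_z|\log(u/u')|$ by a factor of two. Since $k_w\le w/\nu$ pointwise, we have $1\le S(w)/w\le1+\sqrt{t/(w\nu)}$. This gives the iteration count.

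Let the last update take $u'$ to $u=w+b$. Then $bu=tk_{u'}$ and $u'/2\le u\le2u'$. Therefore $tk_u\le2tk_{u'}=2bu$ and $\int b=t\int k_{u'}/u\le2nt$. ∎

Now let $\mathcal S$ be a nonempty set of nonnegative functions $q$, each with a chosen $q^\circ\in X$ such that $|q-q^\circ|\le r$. Suppose that

$$\int\frac{(q-w)^2}{q+w}\le H\quad(q\in\mathcal S),\qquad\int r\le H.\tag{8}$$

Write $\mathcal S^\circ=\{q^\circ:q\in\mathcal S\}$.

**Lemma 3.** *Let $0<t\le H$, let $b$ satisfy (7), and put $u=w+b$. There is $\mathcal A\subset\mathcal S^\circ$ with $\log|\mathcal A|\le C\theta^2H/t$ such that every $f\in\mathcal S^\circ$ has an $f'\in\mathcal A$ with $|f-f'|\le C\theta\sqrt{bu}$ pointwise. If $t=H$, one element suffices.*

*Proof.* Write $q^\circ-w=f_1+f_2$, where $f_1=(q-w)\mathbf 1\{q\le3w\}$. On $\{q\le3w\}$ we have $q+w\le4u$, and elsewhere $q+w\le2(q-w)$. So (8) gives

$$\|f_1\|_u\le2\sqrt H,\qquad\int|f_2|\le3H.$$

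Let $P$ be the $\langle\cdot,\cdot\rangle_u$-orthogonal projection onto $X$. Then $q^\circ=Pw+Pf_1+Pf_2$.

Let $G$ be a standard Gaussian element of $(X,\|\cdot\|_u)$. By (7),

$$\operatorname{Var}G(z)=k_u(z)\le2b(z)u(z)/t\le2u(z)^2/t.$$

Consequently,

$$\mathbb E\sup_q\langle G,Pf_2\rangle_u=\mathbb E\sup_q\int\frac{Gf_2}u\le3H\,\mathbb E\max_z\frac{|G|}u\le\frac{CH\theta}{\sqrt t}.$$

By Sudakov's inequality, $\exp(C\theta^2H/t)$ balls of radius $\sqrt H$ cover the functions $Pf_2$. The same number of balls of radius $3\sqrt H$ cover $\mathcal S^\circ$.

Functions in $X$ vanish wherever $b=0$, so $\|f\|_\star=\max_{b(z)>0}|f|/\sqrt{bu}$ is a norm on $X$. It satisfies $\mathbb E\|G\|_\star\le C\theta/\sqrt t$. By the dual Sudakov inequality, each ball above is covered by $\exp(CH/t)$ balls of $\|\cdot\|_\star$-radius $\theta$. Pick one element of $\mathcal S^\circ$ from each of these that meets $\mathcal S^\circ$.

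Finally, let $t=H$. Unit vectors $f\in X$ satisfy $|f|\le u\sqrt{2/t}$, so $\|Pf_2\|_u\le3\sqrt{2H}$. Since $\|f\|_\star\le\sqrt{2/t}\,\|f\|_u$ on $X$, the $\|\cdot\|_\star$-diameter of $\mathcal S^\circ$ is at most $C$. ∎

**Lemma 4 (main estimate).** *Assume (8). Let $g$ satisfy*

$$|g|\le L,\qquad\int(q+w+r)g^2\le V\quad(q\in\mathcal S).$$

*Put $m=\lceil\log_2N\rceil$ and $t_j=2^{-j}H$. Let $\rho>0$ be a probability density such that, for $0\le j\le m$, some $b_j$ satisfying (7) at scale $t_j$ obeys $b_j\le Dt_j\rho$. For independent $z_i\sim\rho\,d\nu$, define*

$$Z(f)=\frac1N\sum_{i=1}^N\frac{f(z_i)g(z_i)}{\rho(z_i)}-\int fg.$$

*Then*

$$\mathbb E\sup_{q,q'\in\mathcal S}|Z(q)-Z(q')|\le C(m+1)\Big(\theta^2\sqrt{\frac{DHV}N}+\theta^3\frac{DHL}N\Big)+4L\int r.$$

*Proof.* Replacing $q,q'$ by $q^\circ,q'^\circ$ costs at most $4L\int r$ in expectation.

Let $\mathcal A_j$ be the net of Lemma 3 at scale $t_j$, with $|\mathcal A_0|=1$. Put $\beta_j=Dt_j\rho$. Every $f\in\mathcal S^\circ$ has approximants $f^{(j)}\in\mathcal A_j$ with

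$$|f-f^{(j)}|\le C\theta\big(\sqrt{\beta_jw}+\beta_j\big).\tag{9}$$

Expand $f-f^{(0)}$ as the sum of the links $\Delta=f^{(j)}-f^{(j-1)}$, for $1\le j\le m$, and the remainder $f-f^{(m)}$. At level $j$ there are at most $\exp(C\theta^22^j)$ links, and each satisfies

$$|\Delta|\le C\theta\big(\sqrt{\beta_jw}+\beta_j\big),\qquad\int|\Delta|g^2\le2V.\tag{10}$$

The second bound holds because both endpoints lie in $\mathcal S^\circ$, so $|\Delta|\le q+q'+2r$ for some $q,q'\in\mathcal S$. We split each link in two.

*The part $\Delta'=\Delta\mathbf 1\{w\ge\beta_j\}$.* The functions $\Delta'g/\rho$ share the envelope $U=C\theta\sqrt{\beta_jw}\,|g|/\rho$, and $\mathbb EU^2\le C\theta^2Dt_jV$. Since $2^jt_j=H$, Fact 2(a) gives

$$\mathbb E\max|Z(\Delta')|\le C\theta^2\sqrt{DHV/N}.$$

*The part $\Delta''=\Delta\mathbf 1\{w<\beta_j\}$.* Here $|\Delta''|/\rho\le C\theta Dt_j$. So $|\Delta''g/\rho|\le C\theta Dt_jL$, and by (10),

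$$\int(\Delta'')^2g^2/\rho\le C\theta Dt_j\int|\Delta|g^2\le C\theta Dt_jV.$$

Fact 2(b) gives

$$\mathbb E\max|Z(\Delta'')|\le C\theta^{3/2}\sqrt{DHV/N}+C\theta^3DHL/N.$$

*The remainder.* By (9), Cauchy–Schwarz and $t_m\le H/N$,

$$\mathbb E\sup_f|Z(f-f^{(m)})|\le C\theta\int\big(\sqrt{\beta_mw}+\beta_m\big)|g|\le C\theta\Big(\sqrt{\frac{DHV}N}+\frac{DHL}N\Big).$$

Sum these bounds. The common term $Z(f^{(0)})$ cancels in differences. ∎

### A.5 Main result

*Proof of Theorem 1.* We choose $C_1,C_2,C_3$ sufficiently large below. We then choose $C_0$ so that $\Lambda$ bounds each of $3$, $\log(5n/\xi)$, $\log(2M)$, $|\mathcal T|$ and the number of rounds. This is possible because, for fixed $C_1,C_2,C_3$, each is $O(\log(2n\kappa/\varepsilon)+\log\Lambda)$.

Let $a_*=\max\{\varepsilon,\sigma^2/\kappa\}$, so that $a_*\le\kappa$. It suffices to prove the following claim.

> If $a_*\le a\le\kappa$ and $e(q_j)\le a$, then $e(q_{j+1})\le a/2$ with conditional probability at least $1-1/(20\Lambda)$.

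Indeed, applying the claim with $a=\max\{2^{-j}\kappa,a_*\}$ in round $j$ gives the error bound. To prove it, we discard seven events, each of probability at most $\delta=1/(140\Lambda)$. Let $\mathcal S=\{q\in K:e(q)\le a\}$.

**Step 1: localization.** For $q,q'\in\mathcal S$ with midpoint $\bar q$,

$$a\ge\frac{F(q)+F(q')}2-F(\bar q)=\frac{\mathrm{KL}(q\|\bar q)+\mathrm{KL}(q'\|\bar q)}2\ge\frac14\mathrm{Hel}^2(q,q').$$

Also $\mathrm{Hel}^2(q_j,w)\le\xi\le a$. So for $q\in\mathcal S$,

$$\mathrm{Hel}^2(q,w)\le10a,\qquad\int\frac{(q-w)^2}{q+w}\le20a.\tag{11}$$

Since $q/w\le4n/\xi\le e^\Lambda$, Fact 5 gives $\int q\log^2(q/w)\le C\Lambda^2a$.

**Step 2: the residual.** The normalizing constant cancels in $g_0$, and $q$-almost everywhere

$$g_0=\Big[\log\frac qp-F(q)\Big]-\log\frac qw+\big[F(q)-F(q_j)\big]+\Big[F(q_j)-\log\frac{q_j}p(z_0)\Big].$$

On $\mathcal S$ we have $v(q)\le2\kappa a$ and $|F(q)-F(q_j)|^2\le a^2\le\kappa a$. Outside an event of probability $\delta$, the square of the last bracket is at most $2\kappa a/\delta$. For large $C_1$ we obtain, for all $q\in\mathcal S$,

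$$\int qg_0^2\le C\kappa\Lambda^2a\le\frac{La}{100},\qquad\int q|g_0-g|\le\frac1L\int qg_0^2\le\frac a{100}.\tag{12}$$

Condition on such a $z_0$.

**Step 3: the pool.** Apply Lemma 1 to the four functions

$$xg,\qquad xg^2,\qquad\frac{(x-w)^2}{x+w},\qquad\psi(\max\{x,\xi\pi\},w).$$

Their Lipschitz constants in $x$ are at most $L$, $L^2$, $3$ and $\Lambda$. The last differs from $\psi(x,w)$ by at most $\int_0^{\xi\pi}\log(w/y)\,dy\le2\Lambda\xi\pi$, and $\pi$ integrates to one against both $dz$ and $\nu$.

By Markov's inequality, outside five events of probability $\delta$, the four uniform errors are at most $C\Lambda\xi$ times the respective Lipschitz constants, and $\int r\,d\nu\le140\Lambda\xi$. For large $C_2$, equations (5), (11) and (12) then give, for all $q\in\mathcal S$,

$$\Big|\int\psi(q,w)\,d\nu-\int\psi(q,w)\Big|\le\frac a{100},\qquad\Big|\int qg\,d\nu-\int qg\Big|\le\frac a{100},\tag{13}$$

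and

$$\int\frac{(q-w)^2}{q+w}\,d\nu\le21a,\qquad\int qg^2\,d\nu\le\frac{La}{50},\qquad L\int r\,d\nu\le\frac{\delta a}{800}.$$

Since $w=q_j+\xi\pi$ and $q_j\in\mathcal S$, we also have $\int(q+w+r)g^2\,d\nu\le La$. Condition on such a pool.

**Step 4: the evaluations.** Apply Lemma 4 with $V=La$ and with $H$ a power of two in $[21a,42a]$. All the scales $t_0,\dots,t_m$ belong to $\mathcal T$, so $m+1\le\Lambda$. By Lemma 2, the normalizer of $\rho$ is at most $1+2n\Lambda$, so we may take $D=3n\Lambda$. Also $\theta^2\le\Lambda$. The bound of Lemma 4 is therefore at most

$$Ca\Big(\Lambda^2\sqrt{\frac{n\Lambda L}N}+\Lambda^{5/2}\frac{n\Lambda L}N\Big)+\frac{\delta a}{200}\le\frac{Ca}{\sqrt{C_3}\,\Lambda}+\frac{\delta a}{200}\le\frac{\delta a}{100}$$

for large $C_3$. Outside one more event of probability $\delta$, we have $|Z(q)-Z(q')|\le a/100$ on $\mathcal S$. Together with (4), (12) and (13), this yields

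$$\big|(\hat F-F)(q)-(\hat F-F)(q')\big|\le a/8\qquad(q,q'\in\mathcal S).\tag{14}$$

**Step 5: the update.** Choose $q^\dagger\in K$ with $e(q^\dagger)\le a/8$, and suppose $e(q_{j+1})>a/2$. On the segment from $q^\dagger$ to $q_{j+1}$, the function $F$ is finite, convex and lower semicontinuous, hence continuous. So the segment contains a point $q$ with $e(q)=a/2$.

By convexity of $\hat F$ and the choice of $q_{j+1}$, we have $\hat F(q)\le\hat F(q^\dagger)+a/8$. Then (14) gives $e(q)\le3a/8$, a contradiction. This proves the claim.

The number of evaluations is at most $\Lambda(N+1)=O(n\kappa\Lambda^{10})$. For $n$ given densities, Algorithm 2 performs linear algebra on an $M\times n$ matrix, with $w\nu\ge\xi/M$ in Lemma 2. Step 5 of Algorithm 1 minimizes an explicit, polynomially bounded convex function over the simplex. Both take polynomial time. ∎

### A.6 Corollaries

*Proof of Corollary 1.* We first remove very poor components. If $q=\sum_i\alpha_iq_i$, then $q\ge\alpha_iq_i$. This gives the bound of Jaakkola and Jordan [1998],

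$$F(q)\ge\sum_i\alpha_i\big(F(q_i)+\log\alpha_i\big)\ge-\log\sum_i\exp(-F(q_i)).\tag{15}$$

A median of $O(\log 2n)$ averages of four draws estimates $\int s_i\log(s_i/\tilde p)$ to within $\sigma$, simultaneously for all $i$, with probability at least $19/20$. Put $\ell=\log(2n/\varepsilon)$ and $F_1=\min_iF(s_i)$. Discard the components whose estimate exceeds the smallest estimate by more than $2\sigma+\ell$.

A best component is kept. Kept components have $F(s_i)\le F_1+4\sigma+\ell$, and discarded ones have $F(s_i)\ge F_1+\ell$. Let $F'\le F_1$ be the optimum over mixtures of kept components. Apply (15) with all kept components grouped into one term. It gives $\exp(-F^*)\le(1+\varepsilon/2)\exp(-F')$, so $F'\le F^*+\varepsilon/2$. It also shows that any kept component is within $4\sigma+\ell+\log n$ of $F'$.

Let $q=\sum_i\alpha_is_i$ use only kept components. Draw $I\sim\alpha$ and $z\sim s_I$. Then

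$$\log\frac qp(z)=\Big[\log\frac{s_I}p(z)-F(s_I)\Big]+F(s_I)+\log\alpha_I-\log\Pr(I\mid z).$$

Each of the last two terms exceeds $x$ in absolute value with probability at most $ne^{-x}$, so its second moment is $O(\log^22n)$. Hence $v(q)\le\bar\sigma^2:=C(\sigma^2+\ell^2)$.

For large $C$, the kept family satisfies the Assumption with $\bar\sigma$ and $\kappa=2\bar\sigma^2/\varepsilon$. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

*Proof of Corollary 2.* By convexity, (6) holds on all of $K$. Jensen's inequality gives $F\le B$ there.

Put $Y=\log(q/p)$ and $\lambda=2B\log(24B^2/\varepsilon)$. For $y\ge0$ we have $y^2\le8B^2\exp(y/(2B))$. So (6) gives $\mathbb E_q[Y^2\mathbf 1\{Y>\lambda\}]\le\varepsilon$. Applying Fact 5 on $\{Y\le\lambda\}$ yields

$$v(q)\le\kappa_0F(q)+\varepsilon,\qquad\kappa_0=CB\log(2B/\varepsilon)\ge2B.$$

The Assumption thus holds for any $q_0$, with $\kappa=\kappa_0/\eta$ and $\sigma^2=\kappa_0F^*+\varepsilon\le\kappa^2$. Theorem 1 gives $e(\hat q)\le\eta F^*+\varepsilon$. No knowledge of $F^*$ is needed. ∎

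*Proof of Corollary 3.* Here constants may depend on $d$ and $A$. We have $s/p\le C\exp(A|z|^2)$, so (6) holds for some $B=B(d,A)$. The preceding proof did not use finiteness of $\mathcal Q$ to verify the Assumption. It gives $\kappa=O(\eta^{-1}\log(2/\varepsilon))$, and it remains to bound the rank.

Put $\ell=\log(2/\xi)$. All $s\in\mathcal Q$ lie below $C\exp(-|z|^2/C)$. Outside a ball of radius $C\sqrt\ell$, this envelope has integral at most $\xi/2$.

Inside the ball, $s=c_s\exp(-y_s)$, where $c_s\le C$ and $y_s$ is a quadratic polynomial with $0\le y_s\le C\ell$. For $k$ a large multiple of $\ell$, the first $k$ Taylor terms approximate $\exp(-y_s)$ with error at most $y_s^k/k!\le\exp(-k)$. The resulting uniform error integrates over the ball to at most $\xi/2$.

Take $X$ to be the polynomials of degree at most $2k$, multiplied by the indicator of the ball. The rank at tolerance $\xi$ is then $O(\ell^d)$. In (5), $1/\xi$ depends on $n$ only through $\Lambda^4$, so $n=\lceil C\log^d(2\kappa/\varepsilon)\rceil$ is admissible for large $C$. Theorem 1 gives the stated count. ∎

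### A.7 Lower bounds

Both proofs draw the posterior at random. We show that, with probability above $1/5$, it satisfies the hypotheses and the algorithm fails. Averaging then gives a fixed admissible posterior with failure probability at least $1/5$.

*Proof of Theorem 2.* Let $w$ be the uniform mixture, work on $\{w>0\}$, and put $m=n-1$. The functions $(s_i-w)/w$ are bounded, have mean zero under $w$, and span a space of dimension $m$. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ be an orthonormal basis of this space in $L^2(w)$.

Mixtures have the form $q_x=w(1+x\cdot\varphi)$, where $x$ ranges over a compact convex neighborhood of zero. The convex function $\Phi(x)=\mathrm{KL}(q_x\|w)$ equals $|x|^2/2+O_{\mathcal Q}(|x|^3)$ near zero.

Set $\varsigma=\sigma/4$, $E=\varsigma^2/\kappa$ and $\tau=\sqrt{E/m}$. For small $\varepsilon_{\mathcal Q}$, the ball $|x|\le5\sqrt E$ is feasible and

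$$\big|\Phi(x)-|x|^2/2\big|\le\frac E{1000}\quad(|x|\le5\sqrt E),\qquad\Phi(x)\ge2\sqrt E\,|x|\quad(|x|\ge5\sqrt E).\tag{16}$$

The second bound follows from the first by convexity.

*Construction.* Partition the space into finitely many cells, each of $w$-mass at most $\delta$, on which $\varphi$ varies by at most $\delta$. On each cell, let $\bar\varphi$ be one value of $\varphi$ there and let $\zeta$ be an independent standard normal variable. Draw $\omega$ uniformly from $\{\pm1\}^m$ and set

$$\tilde p=w\exp(G),\qquad G=\tau\,\omega\cdot\bar\varphi+\varsigma|\bar\varphi|\zeta/\sqrt m.$$

*Information.* An evaluation reveals $G$ on one cell, and further evaluations in that cell reveal nothing more. A new cell contributes $2\tau^2m\bar\varphi_j^2/(\varsigma^2|\bar\varphi|^2)$ to $\mathrm{KL}(P_\omega\|P_{\omega^j})$, or zero if $\bar\varphi=0$. The average over $j$ is at most $2/(m\kappa)$.

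By the chain rule, Fact 4 applies to algorithms with $cn\kappa$ evaluations when $c$ is small. With probability at least $4/15$, the output $q_{\hat x}$ therefore has $\hat x_j\omega_j\le0$ for at least $m/4$ indices. In that case $|\hat x-\tau\omega|^2\ge E/4$.

*Excess.* Let $\Gamma=(\tau\omega\cdot\varphi)^2+\varsigma^2|\varphi|^2/m$. As $\delta\to0$, Chebyshev's inequality gives $\int w\varphi G\to\tau\omega$ and $\int s_iG^2\to\int s_i\Gamma$ in probability. For small $\delta$, with probability at least $19/20$, the following hold for all feasible $x$:

$$\big|F(q_x)-F(w)-\Phi(x)+\tau\omega\cdot x\big|\le\frac E{100},\qquad\int q_xG^2\le\int q_x\Gamma+\varsigma^2.\tag{17}$$

Compare $\hat x$ with $\tau\omega$, using (16) and (17). If $|\hat x|\le5\sqrt E$, the excess is at least $E/8-E/500-E/50\ge E/10$. Otherwise $\Phi(\hat x)-\tau\omega\cdot\hat x\ge0$, and the excess is at least $E/3$. In both cases it is at least $\sigma^2/(160\kappa)$.

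*The Assumption.* By (16), $\tau\omega\cdot x\le\Phi(x)/2+5E$. With (17), this gives $\Phi(x)\le2e(q_x)+11E$ and $e(w)\le6E\le\kappa$. Also $\sigma\le\kappa$ if $\varepsilon_{\mathcal Q}\le1$.

We have $\int w\Gamma\le2\varsigma^2$, $\sup\Gamma\le C_{\mathcal Q}\varsigma^2$, $q_x\le nw$, and $q_x\le2w+2(\sqrt{q_x}-\sqrt w)^2$. Fact 5 now gives

$$v(q_x)\le2\int q_x\log^2\frac{q_x}w+2\int q_xG^2\le10\varsigma^2+(C\log n+4C_{\mathcal Q}\varsigma^2)\Phi(x).$$

The hypotheses on $\kappa$ and $\sigma^2/\kappa$ make the last coefficient at most $\kappa/2$. So $v(q_x)\le16\varsigma^2+\kappa e(q_x)$, which is (3). Finally, $4/15-1/20>1/5$. ∎

*Proof of Theorem 3.* Fix $0<\mu\le1$, $0<\gamma\le1/2$ and $h\ge3$. Take disjoint unit intervals $I_0,\dots,I_n$ and let

$$s_i=(1-\mu)\mathbf 1_{I_0}+\mu\mathbf 1_{I_i}\qquad(1\le i\le n).$$

*Construction.* Draw $\omega$ uniformly from $\{\pm1\}^{n/2}$. Divide $I_1,\dots,I_n$ into many equal cells. Mark the cells independently, with probability $(1+\gamma\omega_j)/h$ in $I_{2j-1}$ and $(1-\gamma\omega_j)/h$ in $I_{2j}$.

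Let $\tilde p$ equal $1-\mu$ on $I_0$, $\mu/n$ on unmarked cells, $\mu e^{-h}/n$ on marked cells, and zero elsewhere. If $\chi_i$ is the marked fraction of $I_i$, then

$$F\Big(\sum_i\alpha_is_i\Big)=\mu\sum_i\alpha_i\big(\log(n\alpha_i)+h\chi_i\big)+\log\int\tilde p.$$

The excess is therefore $\mu\,\mathrm{KL}(\alpha\|\alpha^*)$, where $\alpha^*_i\propto\exp(-h\chi_i)$.

With enough cells, all $h\chi_i$ are as close as we like to their means $1\pm\gamma$, with probability at least $19/20$. On this event $h\chi_i\le2$. Since $\int\tilde p\le1$,

$$F^*\le2\mu,\qquad s_i\le ne^hp,\qquad v(s_i)\le2\mu(\log^2n+2h).\tag{18}$$

*Excess.* In the limit of many cells, the optimal weights in each pair are $e^{\pm\gamma}/(n\cosh\gamma)$. A pair that the output ties or orders incorrectly contributes at least $2\sinh^2(\gamma/2)/(n\cosh\gamma)$ to $\sum_i(\sqrt{\alpha_i}-\sqrt{\alpha_i^*})^2$. A quarter of the pairs then contribute more than $\gamma^2/19$. With enough cells, erring on a quarter of the pairs thus forces excess at least $\mu\gamma^2/20$.

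*Information.* Evaluations outside $I_1\cup\dots\cup I_n$ reveal nothing. A new cell in pair $j$ contributes at most $16\gamma^2/h$ to $\mathrm{KL}(P_\omega\|P_{\omega^j})$, by the $\chi^2$ bound for Bernoulli laws. It contributes nothing for the other coordinates.

So Fact 4 applies if the expected number of evaluations in $I_1\cup\dots\cup I_n$ is at most $nh/(1600\gamma^2)$. Every passive evaluation lands there with probability exactly $\mu$. Achieving excess below $\mu\gamma^2/20$ with probability $9/10$ therefore requires

$$\Omega(nh/\gamma^2)\ \text{ evaluations in general},\qquad\Omega\big(nh/(\mu\gamma^2)\big)\ \text{ for passive algorithms}.$$

*Part 1.* Take $h=\sigma^2/(6\mu)\ge3\log^2(2n)$, so that $v(s_i)\le\sigma^2$ by (18). For general algorithms, take $\mu=1$ and $\gamma^2=21\varepsilon$. For passive ones, take $\mu=81\varepsilon$ and $\gamma=1/2$. In both cases $\mu\gamma^2/20>\varepsilon$, and the stated bounds follow.

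*Part 2.* Take $h=B/2$, so that $s_i\le e^Bp$ and (6) holds. Let $\gamma^2=64\eta$. Take $\mu=1$ for general algorithms and $\mu=\varepsilon/\eta$ for passive ones. In both cases $\mu\gamma^2/20>3\eta\mu\ge\eta F^*+\varepsilon$, and the stated bounds follow. ∎
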